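# Leader-to-follower string stability with three or more integrators and finitely many nearest-neighbor controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study platoons of identical vehicles that measure only the distances to their nearest neighbors and have three or more integrators in the open loop. With bounded proportional asymmetry, such a platoon is unstable or amplifies the leader's motion exponentially in the number $N$ of vehicles. We remove this barrier by passing each rear spacing error through a filter of order at most one, taken from a finite set that does not depend on $N$. The vehicle may be any proper rational model that is stable apart from integrators and has no zero at the origin. Given $\delta>0$, we construct a common controller, the set of filters and, for every large $N$, an assignment of the filters to the vehicles. The platoon then has stability margin at least $c/N$, and the $\mathcal H_\infty$ norm from the leader to every follower is at most $1+\delta$. A different assignment from the same set bounds the norm between any two vehicles by $\exp(O(\sqrt N))$. For this set, the best exponential growth rate of stable assignments with a large period $p$ is of order exactly $1/p$. Whether a polynomial bound for all pairs is possible remains open.

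**Index Terms**—Vehicular platoon, string stability, dynamic asymmetry, integral action, scaling.

## I. Introduction

A platoon that keeps constant spacing without communication must work from onboard distance measurements. Each integrator in a vehicle's open loop improves its steady-state accuracy. Two are needed to follow a leader at constant speed. A third is needed to follow a uniformly accelerating leader, and it also appears when a double-integrator vehicle uses integral action against road slope. The same integrators make long platoons hard to control.

With two integrators, identical predecessor-following controllers amplify disturbances exponentially [1]. So does bidirectional control with a uniform forward bias [2], [3]. Herman, Martinec, Hurák and Šebek [4] extended this to arbitrary pairs of vehicles and arbitrary vehicle models. They assumed *proportional asymmetry*, meaning that the rear coupling is a constant multiple of the front coupling, and noted that no general theory was available beyond that case. For second-order vehicles, asymmetry in the velocity coupling alone improves the scaling [5], [6]. For identical controllers with two integrators, string stability requires symmetric positional coupling [7].

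With three integrators, symmetric control is not even stable in long platoons [8], [9]. The same failure occurs in high-order consensus on graphs whose algebraic connectivity tends to zero [10].

Two ways around these limits are closest to our work. Serial consensus [11] handles any order, but its interaction range grows with the order. Alternatively, every vehicle can be given a different controller [12]. In particular, Pates [13] made the leader-to-follower norm of a predecessor-following chain arbitrarily close to one for any number of integrators. His time constants grow geometrically along the platoon, and he remarks that these extreme values make the design unusable. Lower bounds that allow heterogeneous controllers are given in [14], under an additional assumption on the settling response.

It is therefore natural to ask whether the number of integrators is a true barrier when both the sensing range and the range of controller parameters are fixed. We show that, for the response to the leader, it is not. We keep the model of [4] and only replace its constant rear weights by filters of order at most one from a fixed finite set.

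For every vehicle that is stable apart from integrators and has no zero at the origin, a suitable arrangement of these filters keeps all leader-to-follower norms below $1+\delta$ in every sufficiently long platoon (Sec. IV-B). Another arrangement makes all transfer functions subexponential (Sec. IV-C). Both arrangements depend on $N$.

We first prove lower bounds that explain the shape of the design. Some vehicles must weight the rear spacing error more than the front one (Sec. III), and constant or periodic weights give exponential growth (Sec. IV-A).

## II. Vehicle and platoon modelling

The leader has index $0$ and the followers have indices $1,\dots,N$. All followers have the model $G(s)$ and the controller $R(s)$. The open loop $M=RG=b/a$ is real rational and strictly proper, with no cancellations carried out in $b/a$. We write $\varphi=1/M$.

**Definition 1.** The open loop has $\eta$ *integrators* if $s^\eta M(s)$ has a finite nonzero limit at $s=0$.

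Throughout, $\eta\ge3$. The positions satisfy $y_i=Me_i$, where

$$
e_i=(y_{i-1}-y_i)-\epsilon_i(s)(y_i-y_{i+1})+r_i,\qquad \epsilon_N=0, \tag{1}
$$

and $r_i$ is an external input. Proportional asymmetry is the case of constant rear weights $\epsilon_i\ge0$.

**Definition 2.** A *catalogue* is a finite set $\mathcal E$ of stable proper real-rational functions, each of which is either identically zero or positive at $s=0$. A *pattern* is a choice of $\epsilon_1,\dots,\epsilon_{N-1}\in\mathcal E$.

The letters $c$ and $K$ denote positive constants that do not depend on $N$ or on the pattern. Their values may change between formulas.

### A. Laplacian properties

Let $L(s)$ be the tridiagonal $N\times N$ matrix whose $i$th row has the entries $-1,\ 1+\epsilon_i,\ -\epsilon_i$. It is the Laplacian with the leader removed. Put $D=\det(\varphi I+L)$.

**Lemma 1.** *The following hold.*

a) *$\det L=1$ and $(L^{-1})_{CC}=1+\sum_{i=1}^{C-1}\epsilon_i\cdots\epsilon_{C-1}$.*

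b) *At a point $s$ where all $\epsilon_i(s)\ge0$, the eigenvalues $\lambda_j$ of $L$ are positive, $D=\prod_j(1+\varphi/\lambda_j)$, and $|D|\le\exp(|\varphi|\operatorname{tr}L^{-1})$.*

*Proof.* Part a) is proved in [4, Thm. 1 and App. A]. Both identities are polynomial in the weights, so they extend to complex weights. The eigenvalues in b) are nonnegative by [4, Lem. 1] and have product one by a). The remaining claims follow. ∎

### B. Transfer functions

The transfer function from $r_C$ to $y_O$ is $T_{CO}=[(\varphi I+L)^{-1}]_{OC}$, and $d_{CO}=|C-O|$ is the graph distance. The leader enters (1) in the same way as $r_1$. Hence $T_{1O}$ is also the transfer function from the leader to vehicle $O$. By Cramer's rule,

$$
T_{1N}=1/D,\qquad T_{N1}=\epsilon_1\cdots\epsilon_{N-1}/D. \tag{2}
$$

Let $\Delta_i=y_{i-1}-y_i$ and $\Delta_{N+1}=0$. For $r=0$, equation (1) becomes

$$
\begin{bmatrix}y_{i-1}\\ \Delta_i\end{bmatrix}
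=A_i\begin{bmatrix}y_i\\ \Delta_{i+1}\end{bmatrix},
\qquad
A_i=\begin{bmatrix}1+\varphi&\epsilon_i\\ \varphi&\epsilon_i\end{bmatrix}. \tag{3}
$$

Thus $D=(A_1\cdots A_N)_{11}$, and this entry does not depend on $\epsilon_N$.

If $d_i$ is the denominator of $\epsilon_i$, the closed-loop characteristic polynomial is

$$
\chi=b^N\Big(\prod_i d_i\Big)D=a^N\Big(\prod_i d_i\Big)\det(I+ML). \tag{4}
$$

The platoon is *stable* if all roots of $\chi$ lie in the open left half-plane. Its *stability margin* is then their least distance from the imaginary axis.

Our lower bounds use a Poisson integral estimate of the kind used in [1], [14].

**Lemma 2.** *Let the platoon be stable with $\|\epsilon_i\|_\infty\le\epsilon_{\max}$ for all $i$, and let $T$ be $T_{1N}$ or $T_{N1}$. There is $c>0$, depending only on $M$ and $\epsilon_{\max}$, such that*

$$
|T(s)|\le e^{-cNs}\max\{1,\|T\|_\infty\}\qquad\text{for } 0<s\le1 .
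$$

*Proof.* Choose $\omega_0>0$ with $(2+2\epsilon_{\max})|M(\jmath\omega)|\le1/4$ for $|\omega|\ge\omega_0$. The off-diagonal corner entries of $L^j$ vanish for $j<N-1$. The series $M\sum_j(-ML)^j$ therefore gives $|T(\jmath\omega)|\le2^{-N}$ at these frequencies. Their harmonic measure, seen from $s$, is $\frac2\pi\arctan(s/\omega_0)\ge cs$. Apply the Poisson inequality to $\log|T|$. ∎

## III. Steady-state gain of transfer functions

Consider the sum of steady-state gains

$$
S_N=\sum_{C=1}^N T_{CC}(0)=\operatorname{tr}L(0)^{-1}.
$$

By Lemma 1, it depends only on the numbers $\epsilon_i(0)$. Stability bounds it from above, while a bounded response to the leader bounds it from below.

**Theorem 1.** *Let $\eta\ge3$ and let $\mathcal E$ be a catalogue. There are $c,K>0$, depending only on $M$ and $\mathcal E$, such that every stable platoon satisfies*

$$
S_N\le KN^\eta,\qquad
\|T_{1N}\|_\infty\ge\max\big\{1+c,\ c\,(N^\eta/S_N)^{c}\big\}.
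$$

The proof is in Appendix A.

**Corollary 1.** *In a family of stable platoons with a fixed open loop, a fixed catalogue and bounded $\|T_{1N}\|_\infty$, the sum $S_N$ is of order exactly $N^\eta$. No such family of unbounded length exists if $\epsilon(0)\le1$ for all $\epsilon\in\mathcal E$.*

*Proof.* The first claim follows from Theorem 1. In the second case, Lemma 1 gives $S_N\le N^2$. ∎

Thus symmetric positional coupling, which [7] shows to be necessary for identical controllers with two integrators, is ruled out here.

## IV. Scaling of $\mathcal H_\infty$ norms in platoons

### A. Exponential growth

A *periodic pattern* repeats a block of $p$ weights $q$ times. Thus $N=pq$, and the last weight is replaced by zero.

**Theorem 2.** *Let $\eta\ge3$.*

a) *Every stable platoon with constant weights in $[0,\epsilon_{\max}]$ satisfies $\|T_{1N}\|_\infty\ge e^{cN}$, where $c$ depends only on $M$ and $\epsilon_{\max}$.*

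b) *Take a block of $p$ weights from a catalogue $\mathcal E$. If the platoons with two and with $q$ repetitions are stable, then the latter satisfies*

$$
\max\{\|T_{1N}\|_\infty,\|T_{N1}\|_\infty\}\ge c\,e^{cN/p},
$$

*where $c$ depends only on $M$ and $\mathcal E$, and not on $p$.*

The proof is in Appendix A. Part a) essentially combines the instability mechanism of [8], [9] with the exponential growth of [3], [4]. Part b) covers identical non-proportional controllers ($p=1$). Its dependence on $p$ is sharp, as Sec. IV-C shows.

### B. Design of a string-stable platoon

We call a family of stable platoons *leader-to-follower string-stable* if $\max_O\|T_{1O}\|_\infty$ is bounded independently of $N$. This is the type of bound sought in [13]. It does not require the vehicle-by-vehicle attenuation used in [4]. Our main result is the following.

**Theorem 3.** *Let $G=G_0/s^\nu$, $\nu\ge0$, be proper and real rational, where $G_0$ has all its poles in the open left half-plane and $G_0(0)\ne0$. Let $\eta\ge\max\{3,\nu\}$ and $0<\delta<1$. There exist a proper controller $R$ giving $\eta$ integrators in the open loop, a catalogue $\mathcal E$ of filters of order at most one, and constants $c,N_0>0$ with the following property. For every $N\ge N_0$, some pattern makes the platoon stable with margin at least $c/N$ and*

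$$
\|T_{1O}\|_\infty\le1+\delta\qquad\text{for all }O=1,\dots,N .
$$

The vehicle may have zeros in the right half-plane. By Theorem 1, no single controller and catalogue can serve for every $\delta$. We describe the design here and prove the theorem in Appendix C.

*The common controller.* Put $H(s)=G_0(s)/(G_0(0)(1+s)^\eta)$. Choose $\gamma>0$ with $\gamma\|(H-1)/s\|_\infty\le1/12$. For a small $k>0$, independent of $N$, let

$$
R=\frac{\gamma(s+k)^{\eta-1}}{G_0(0)\,s^{\eta-\nu}(1+s)^\eta},
\qquad\text{so that}\qquad
M=\frac{\gamma H}{s}\Big(1+\frac ks\Big)^{\eta-1}. \tag{5}
$$

Define

$$
\zeta=\frac{s}{2(s+k)},\qquad z=1-\zeta=\frac{s+2k}{2(s+k)},\qquad \psi=\frac{2^\eta(s+k)}{\gamma H}. \tag{6}
$$

Then $\varphi=\psi\zeta^\eta$. The filter $z$ is a lag and $1/z$ is a lead. Both are stable and have unit steady-state gain.

*The profile.* The rear part of the platoon follows the profile given by the next lemma, which is proved in Appendix B.

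**Lemma 3.** *There are an integer $\tau\ge1$ and a smooth positive function $\kappa$ on $[0,\tau]$, with $\kappa(0)=1$ and $\kappa(\tau)\le1/16$, such that $\hat\kappa(w)=\int_0^\tau\kappa(t)e^{-wt}dt$ satisfies*

$$
|1+gw^\eta\hat\kappa(w)|\ge1-\delta/4\qquad\text{for }\operatorname{Re}w\ge0,\quad 2\eta\le g\le4\eta .
$$

*The pattern.* Fix an integer $Q\ge16/\min\kappa$ and a small $\theta>0$. Given $N$, let $m=\lfloor N/(\tau+\theta)\rfloor$. Define the integers $J$ and $\ell$ by

$$
g:=2^{J+1}\psi(0)\,m^{1-\eta}\in[2\eta,4\eta),\qquad \ell=N-\tau m-J . \tag{7}
$$

Then $J=O(\log N)$ and $\ell/m\to\theta$. With $\langle\cdot\rangle$ denoting a nearest integer, put

$$
\mu_x=\frac1Q\left(\Big\langle Qm\int_0^{(x+1)/m}\kappa\Big\rangle-\Big\langle Qm\int_0^{x/m}\kappa\Big\rangle\right),\qquad 0\le x<\tau m,
$$

and $\mu_{\tau m}=0$. This is first-order sigma-delta rounding of $\kappa$; see [15]. The pattern is

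$$
\epsilon_i=\begin{cases}
2, & 1\le i\le J \quad\text{(lever)},\\
1/z, & J<i\le J+\ell \quad\text{(lead section)},\\
z\,\mu_{x+1}/\mu_x, & i=J+\ell+1+x,\ \ 0\le x<\tau m \quad\text{(lag section)}.
\end{cases} \tag{8}
$$

Each $\mu_x$ is a multiple of $1/Q$ and lies within $1/Q$ of a local average of $\kappa$. For large $m$ we therefore have $\mu_0=1$ and $\mu_{x+1}\le2\mu_x$. All weights then belong to the catalogue

$$
\mathcal E=\{2,\ 1/z\}\cup\{(i/j)z:\ i,j\in\mathbb Z,\ 0\le i\le2j,\ 1\le j\le Q\max\kappa+1\},
$$

which does not depend on $N$.

The three sections have simple roles. At frequencies of order $1/N$, the lever acts as a soft spring and everything behind it moves as one body. The lags make the inertia of this body act with a distributed delay. The platoon then behaves like a single vehicle with open loop close to $1/(gw^\eta\hat\kappa(w))$, where $w=m\zeta$. The profile $\kappa$ tunes this loop, much as delays can stabilize a chain of integrators [16]. At higher frequencies the lag section may amplify exponentially, but the lead section in front of it attenuates at a higher exponential rate.

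### C. Design for all transfer functions

Theorem 3 gives no uniform bound for inputs applied inside the platoon. To control those inputs, we use several copies of (8), which we call *cells*.

**Theorem 4.** *Take the vehicle, controller and catalogue of Theorem 3. There are $c,K>0$ such that, for all $N\ge p\ge N_0$, some pattern makes the platoon stable with margin at least $c/p$ and*

$$
\|T_{CO}\|_\infty\le K^p(1+\delta)^{d_{CO}/p}\qquad\text{for all }C,O .
$$

*In particular, for large $N$ the choice $p=\lceil\sqrt N\rceil$ gives $\max_{C,O}\|T_{CO}\|_\infty\le\exp(O(\sqrt N))$.*

The proof is in Appendix D.

**Corollary 2.** *For this controller and catalogue, consider blocks of length $p\ge N_0$ all of whose repetitions are stable. The least value of*

$$
\limsup_{q\to\infty}\frac1{pq}\log\max_{C,O}\|T_{CO}\|_\infty
$$

*over such blocks lies between $c/p$ and $\delta/p$.*

*Proof.* The lower bound is Theorem 2 b). For the upper bound, repeat one cell of length $p$ in the proof of Theorem 4. ∎

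## V. Conclusion

With three or more integrators, bounded proportional asymmetry and periodic patterns lead to instability or exponential growth. This is not a limitation of nearest-neighbor sensing with a finite set of controllers. For vehicles that are stable apart from integrators and have no zero at the origin, finitely many first-order rear filters give a leader-to-follower norm of at most $1+\delta$ in every sufficiently long platoon. Rearranging the same filters makes every transfer function subexponential.

These are existence results with unoptimized constants. The patterns depend on $N$, they assume exact parameter values, and a cell cut in the middle need not be stable. The two bounds are attained by different patterns, and we have not shown that the exponent $\sqrt N$ is optimal. The main remaining question is whether a finite catalogue can make all transfer functions grow polynomially.

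## Appendix A

*Proof of Theorem 1.* By Lemma 1 a), $D=\det(I+\varphi L^{-1})$. If $\varphi=\varphi_0s^\eta+O(s^{\eta+1})$, then near the origin

$$
\log D(s)=\varphi_0S_Ns^\eta+O(s^{\eta+1}).
$$

By stability, $\chi(s)=\chi(0)\prod_j(1+x_js)$ with $\operatorname{Re}x_j>0$. The polynomials $b$ and $d_i$ in (4) come from a finite list and do not vanish at zero. Hence each fixed Taylor coefficient of $\log(\chi/D)$ is $O(N)$. Since $\eta\ge3$, comparing the coefficients of $s$, $s^2$ and $s^\eta$ gives

$$
\sum_jx_j=O(N),\qquad \sum_jx_j^2=O(N),\qquad |\varphi_0|S_N\le\sum_j|x_j|^\eta+O(N).
$$

The real parts are positive, so

$$
\sum_j|x_j|^2=2\sum_j(\operatorname{Re}x_j)^2-\operatorname{Re}\sum_jx_j^2
\le2\Big(\sum_j\operatorname{Re}x_j\Big)^2+O(N)=O(N^2).
$$

Therefore $\sum_j|x_j|^\eta=O(N^\eta)$, which proves $S_N\le KN^\eta$.

Choose $s_0\in(0,1]$ such that $0\le\epsilon(s)\le e^{Ks}\epsilon(0)$ and $|\varphi(s)|\le Ks^\eta$ for all $\epsilon\in\mathcal E$ and $0<s\le s_0$. Lemma 1 gives

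$$
\log|D(s)|\le|\varphi(s)|\operatorname{tr}L(s)^{-1}\le Ks^\eta e^{KNs}S_N . \tag{9}
$$

Since $T_{1N}(0)=1$, Lemma 2 and (2) imply, with $x=Ns$,

$$
\log\|T_{1N}\|_\infty\ge cx-Kx^\eta e^{Kx}S_N/N^\eta,\qquad 0<x\le s_0N .
$$

A small fixed $x$ gives the bound $1+c$.

If $S_N<N^\eta$, take $x=c_1\log(N^\eta/S_N)$ with $c_1$ small. This value is admissible because $S_N\ge1$, and the subtracted term is bounded by a constant. The second bound follows. If $S_N\ge N^\eta$, that bound is trivial. ∎

*Proof of Theorem 2.* a) For small $\lambda>0$, the equation $\varphi(s)=-\lambda$ has $\eta$ roots asymptotic to the $\eta$th roots of $-\lambda/\varphi_0$. As $\eta\ge3$, one of them lies in the open right half-plane. Stability therefore forces $\lambda_j\ge\lambda_*$ for all $j$, where $\lambda_*>0$ depends only on $M$. Lemmas 1 and 2 give

$$
\log\|T_{1N}\|_\infty\ge N\big(cs-|\varphi(s)|/\lambda_*\big).
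$$

The bracket is positive for a small fixed $s$.

b) Let $s=x/p$ with $0<x\le s_0$. Let $A$ be the product of the matrices (3) over one block, with $\varphi$ replaced by $|\varphi(s)|$. Then $A$ is entrywise nonnegative, $A_{11}\ge1$, and $|D(s)|\le(A^q)_{11}$. Its determinant $\Pi$ is the product of the $p$ weights at $s$.

The platoon with two repetitions is stable, so $S_{2p}\le Kp^\eta$ by Theorem 1. Estimate (9) also holds with $|\varphi|$ in place of $\varphi$. It gives $(A^2)_{11}\le1+Kx^\eta$. Since $A_{22}=(\Pi+A_{12}A_{21})/A_{11}$, we obtain

$$
\operatorname{tr}A-1-\Pi\le A_{11}-1+A_{12}A_{21}\le(A^2)_{11}-1\le Kx^\eta .
$$

The Perron eigenvalue $\lambda$ of $A$ satisfies

$$
(\lambda-1)(\lambda-\Pi)=\lambda(\operatorname{tr}A-1-\Pi).
$$

Write $\lambda=\rho\max\{1,\Pi\}$. If $\rho>1$, this identity gives $(\rho-1)^2/\rho\le Kx^\eta$. Hence $\log\rho\le Kx^{3/2}$ in all cases. A diagonal entry of a nonnegative matrix is at most its spectral radius, so

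$$
|D(s)|\le\lambda^q\le\max\{1,\Pi^q\}\,e^{Kqx^{3/2}}.
$$

The weights are bounded, so by (2) one of $|T_{1N}(s)|$ and $|T_{N1}(s)|$ is at least $c\,e^{-Kqx^{3/2}}$. By Lemma 2 and $\|T_{1N}\|_\infty\ge1$, the larger of the two norms is at least $c\exp(q(cx-Kx^{3/2}))$. Fix $x$ small. ∎

## Appendix B

*Proof of Lemma 3.* Let $P(w)=w(1+w)^{\eta-2}$ and $\operatorname{Re}w\ge0$. For $w\ne0$,

$$
\frac1P=\frac1w-\sum_{j=1}^{\eta-2}(1+w)^{-j},
$$

so $\operatorname{Re}(1/P)\ge-(\eta-2)$. For $g\ge2\eta$ it follows that

$$
|1+gP|^2=1+g|P|^2\big(g+2\operatorname{Re}(1/P)\big)\ge1+|P|^2 .
$$

In particular, $|1+gP|\ge\max\{1,\,c(1+|w|)^{\eta-1}\}$ on the closed right half-plane.

For $0<h<1$, put

$$
\kappa(t)=e^{-ht}\sum_{j=0}^{\eta-2}\binom{\eta-2}{j}\frac{(1-h)^jt^j}{j!}.
$$

This function is positive and $\kappa(0)=1$. Its Laplace transform over $[0,\infty)$ is $(1+w)^{\eta-2}/(w+h)^{\eta-1}$. After multiplication by $w^\eta$, the transform becomes $P\cdot(w/(w+h))^{\eta-1}$. This differs from $P$ by at most $(\eta-1)h|1+w|^{\eta-2}$.

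Integrating the part beyond $\tau$ by parts, we get

$$
|w^\eta\hat\kappa-P|\le\Big((\eta-1)h+\kappa(\tau)+\int_\tau^\infty|\kappa'|\Big)(1+|w|)^{\eta-1}.
$$

Choose $h$ small and then $\tau$ large. Then $\kappa(\tau)\le1/16$, and $g|w^\eta\hat\kappa-P|\le\frac\delta4|1+gP|$ for all $g\in[2\eta,4\eta]$. ∎

## Appendix C

*Proof of Theorem 3.* Take any sequence $\sigma_N\ge0$ with $N\sigma_N\to0$, and let $\Omega_N=\{s:\operatorname{Re}s\ge-\sigma_N\}$. We show that, for large $N$,

$$
\chi(s)\ne0\quad\text{and}\quad|T_{1O}(s)|\le1+\delta\qquad\text{for all }s\in\Omega_N\text{ and all }O. \tag{10}
$$

The choice $\sigma_N=0$ gives stability and the norm bound. The design does not depend on the sequence $\sigma_N$. Hence $N$ times the stability margin cannot tend to zero along a subsequence, which gives the margin $c/N$.

The parameters are fixed in the following order: $\kappa,\tau,Q$; a large number $B$; $\theta$; a small radius $s_1$; and $k\le s_1$. Constants in $O(\cdot)$ depend only on $\eta,\kappa,\tau,Q$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform over the values of $s$ under consideration.

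Take $s_1$ so small that $|H-1|\le1/2$ for $|s|\le s_1$. On this disc, $|\psi|\le2^{\eta+2}s_1/\gamma$. The phrase "for small $\psi$" means that $s_1$ is decreased accordingly.

**Step 1: the region $|s|\ge s_1$.** Let $M_1=\gamma H/s$. By the choice of $\gamma$, we have $\operatorname{Re}M_1\ge-1/12$ for $\operatorname{Re}s\ge0$, $s\neq0$. For $1\le\lambda\le3$, therefore,

$$
|1+\lambda M_1|^2-\lambda^2|M_1|^2=1+2\lambda\operatorname{Re}M_1\ge\tfrac12 .
$$

On the set $\{\operatorname{Re}s\ge0,\ |s|\ge s_1\}$, the function $M_1$ is bounded. As $k\to0$, $M$ tends to $M_1$ uniformly on this set, and each $\epsilon\in\mathcal E$ tends uniformly to a constant in $[0,2]$. Fix $k$ so small that on this set

$$
|1+(1+\epsilon)M|\ge(1+|\epsilon|)|M|+c\qquad\text{for all }\epsilon\in\mathcal E. \tag{11}
$$

By continuity, (11) persists with a smaller $c$ on $\Omega_N\cap\{|s|\ge s_1\}$ for large $N$.

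Thus $I+ML$ is strictly diagonally dominant, and $\chi\ne0$ by (4). For $r=0$, inequality (11) also shows that a nonzero $|y_i|$, $i\ge1$, is smaller than the modulus at one of its neighbors. The maximum is therefore attained at the leader, and $|T_{1O}|\le1$.

At $s=0$ we have $D=1$ and $T_{1O}=1$. From now on, $s\in\Omega_N$ and $0<|s|\le s_1$. For large $N$, the polynomials $b$ and $d_i$ do not vanish there, so it suffices to study $D$.

**Step 2: estimates for the filter and the profile.** From (6),

$$
1-2\zeta=\frac{k}{s+k},\qquad |z|^2=1-3|\zeta|^2-\frac{k\operatorname{Re}s}{|s+k|^2}.
$$

Consequently, for large $N$,

$$
|\zeta|\le\tfrac12,\qquad \operatorname{Re}z\ge\tfrac12,\qquad |1-2\zeta|\le1+o(1),\qquad \log|z|\le-\tfrac32|\zeta|^2+o(1/N), \tag{12}
$$

and hence

$$
\sum_{t=1}^N|z|^t\le\min\{2N,|\zeta|^{-2}\}. \tag{13}
$$

For $0\le x<\tau m$, put $n=\tau m-x$ and $W_x=\zeta\sum_{t=0}^{n-1}\mu_{x+t}z^t$. We can write $\mu_x=\kappa_x+\varrho_{x+1}-\varrho_x$, where $\kappa_x$ is the average of $\kappa$ over $[x/m,(x+1)/m]$ and $|\varrho_x|\le1/(2Q)$. Summation by parts gives

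$$
\begin{aligned}
W_x={}&\kappa_x-\kappa_{\tau m-1}z^n+\sum_{t=1}^{n-1}(\kappa_{x+t}-\kappa_{x+t-1})z^t\\
&+\zeta\Big(\varrho_{\tau m}z^n-\varrho_x+\zeta\sum_{t=0}^{n-1}\varrho_{x+t+1}z^t\Big).
\end{aligned}
$$

By (12) and (13), the second line has modulus at most $2/Q\le1/128$. It is also $O(|\zeta|+N|\zeta|^2)$.

The first and second differences of $\kappa_x$ are $O(1/m)$ and $O(1/m^2)$. The sum in the first line is therefore $O(1)$, and a second summation by parts shows that it is $O(1/(m|\zeta|))$.

It follows that $W_x=O(1)$ for all $x$. Since $\kappa(\tau)\le1/16$, we can fix $B\ge36/\delta$ so large that, for large $N$,

$$
|W_0-1|\le\tfrac15\qquad\text{if }m|\zeta|>B. \tag{14}
$$

If $w=m\zeta$ satisfies $|w|\le B$, the rounding term is $o(1)$ and the rest of $W_0$ is a Riemann sum. Thus

$$
W_0=w\hat\kappa(w)+o(1)\qquad\text{if }|w|\le B. \tag{15}
$$

Define

$$
F(w)=gw^{\eta-1}\big[(1+w\hat\kappa(w))e^{\theta w}-1\big].
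$$

At $\theta=0$ this equals $gw^\eta\hat\kappa(w)$. By Lemma 3, we can fix $\theta\in(0,1)$ such that

$$
|1+F(w)|\ge1-\delta/3\qquad\text{for }|w|\le B,\ \operatorname{Re}w\ge0,\ 2\eta\le g\le4\eta. \tag{16}
$$

**Step 3: the lag section.** We solve (3) from the rear. Put $\xi=\varphi/\zeta$. Since $\eta\ge3$,

$$
|\xi|\le|\psi||\zeta|^2. \tag{17}
$$

Let $u_x=\Delta_i/y_i$ for $i=J+\ell+1+x$, and set $u_{\tau m}=0$. Equation (3) gives

$$
\mu_xu_x=\varphi\mu_x+z\mu_{x+1}\frac{u_{x+1}}{1+u_{x+1}}.
$$

Iterating this relation yields

$$
\mu_xu_x=\xi W_x-\sum_{t=1}^{\tau m-1-x}z^t\mu_{x+t}\frac{u_{x+t}^2}{1+u_{x+t}}. \tag{18}
$$

Choose $K_1$, independent of $N$, $s_1$ and $k$, with $K_1\mu_x\ge|W_x|+1$ for all $x<\tau m$. Suppose that $|u_{x'}|\le K_1|\xi|$ for every $x'>x$. For small $\psi$, these numbers are at most $1/2$. By (13) and (17), the sum in (18) is then $O(|\psi\xi|)$, and so it is at most $|\xi|$ in modulus. Hence $|u_x|\le K_1|\xi|$.

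By backward induction, all $u_x$ are well defined and satisfy this bound. Since $\mu_0=1$,

$$
u_0/\xi=W_0+O\big(|\psi|\min\{1,N|\zeta|^2\}\big). \tag{19}
$$

Normalize the solution by $y_{J+\ell+1}=1$. Every position in the lag section is a product of factors $(1+u_x)^{-1}$. It therefore equals

$$
\exp\big(O(m|\psi||\zeta|^2)\big). \tag{20}
$$

In particular $y_N\ne0$, and $D=y_0/y_N$. It remains to prove that $y_0\ne0$ and $|y_i|\le(1+\delta)|y_0|$ for all $i$.

**Step 4: the lead section and the lever.** For a weight $\epsilon_i=\epsilon$, the map $(y_{i+1},\Delta_{i+1})\mapsto(y_i,\Delta_i)$ has eigenvectors $(1,u)$ and eigenvalues $1+u$, where

$$
u^2+(1-\epsilon-\varphi)u-\varphi=0.
$$

The product of the two eigenvalues is $\epsilon$.

For $\epsilon=1/z$, use $\varphi/\zeta^2=O(|\psi\zeta|)$ to obtain the roots

$$
u_+=\frac\zeta z\big(1+O(|\psi\zeta|)\big),\qquad u_-=-\frac{\varphi}{u_+}=-\xi z\big(1+O(|\psi\zeta|)\big).
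$$

For $\epsilon=2$, the roots are

$$
v_+=1+O(|\varphi|),\qquad v_-=-\xi\zeta\big(1+O(|\varphi|)\big).
$$

Let $\alpha=(u_0-u_-)/(u_+-u_-)$, so that $\alpha=O(|\psi\zeta|)$. The positions in the lead section are

$$
y_{J+\ell+1-j}=\alpha(1+u_+)^j+(1-\alpha)(1+u_-)^j,\qquad 0\le j\le\ell. \tag{21}
$$

Put $\Lambda=(1+u_+)^\ell$. We have $\log|1+u_-|=O(|\psi||\zeta|^2)$ and $(1+u_+)(1+u_-)=1/z$. For small $\psi$, (12) therefore gives

$$
\log|1+u_+|\ge|\zeta|^2-o(1/N),\qquad \log|1+u_-|\le|\zeta|^2 .
$$

Consequently,

$$
e^{\ell|\zeta|^2}\le(1+o(1))|\Lambda|,\qquad |1+u_\pm|^j\le(1+o(1))|\Lambda|\quad(0\le j\le\ell). \tag{22}
$$

Because $\ell/m\to\theta>0$, the modulus of (20) is at most $e^{\ell|\zeta|^2}$ for small $\psi$. Together with (21) and (22), this gives

$$
|y_i|\le2|\Lambda|\qquad\text{for }J+1\le i\le N. \tag{23}
$$

In the lever and at the leader,

$$
y_i=\beta(1+v_+)^{J+1-i}+(y_{J+1}-\beta)(1+v_-)^{J+1-i},\qquad 0\le i\le J+1, \tag{24}
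$$

where

$$
\beta=\frac{\Delta_{J+1}-v_-y_{J+1}}{v_+-v_-}
=\frac{\alpha(u_+-v_-)\Lambda+(1-\alpha)(u_--v_-)(1+u_-)^\ell}{v_+-v_-}.
$$

Inserting the four roots and using (22), we find

$$
\beta=\xi\Big[\Big(\frac{u_0}\xi+z\Big)\Lambda-(1-2\zeta)(1+u_-)^\ell+O(|\psi\zeta\Lambda|)\Big]. \tag{25}
$$

**Step 5: the range $m|\zeta|\le B$.** Here $s\to0$, and $w=m\zeta$ satisfies $\operatorname{Re}w\ge-o(1)$. Moreover, $m\xi\to0$ and $J\varphi\to0$. It follows that $(1+u_-)^\ell=1+o(1)$ and $\Lambda=e^{\theta w}+o(1)$.

By (20) and (21), $y_i=1+o(1)$ for all $i\ge J+1$. By (7), $2^{J+1}\xi=gw^{\eta-1}+o(1)$. Equations (15), (19) and (25) now give $2^{J+1}\beta=F(w)+o(1)$. Hence (24) becomes

$$
y_i=1+2^{-i}F(w)+o(1),\qquad 0\le i\le J+1.
$$

Up to $o(1)$, every position thus lies on the segment between $1$ and $1+F(w)$, and $y_0$ is the second endpoint. By (16) and uniform continuity, $y_0\ne0$ and

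$$
|y_i/y_0|\le(1-\delta/3)^{-1}+o(1)\le1+\delta
$$

for large $N$.

**Step 6: the range $m|\zeta|>B$.** By (12), $|1+z|\ge3/2$. Using (12), (14), (19) and (22) in (25), we obtain for small $\psi$ and large $N$

$$
|\beta|\ge|\xi\Lambda|\Big(\frac32-\frac15-1-O(|\psi|)-o(1)\Big)\ge\frac{|\xi\Lambda|}4 .
$$

Also $\beta=O(|\xi\Lambda|)$, so $|\beta|\le|\Lambda|$ for small $\psi$.

Let $E=\exp(K_2(J+1)|\varphi|)$. Here the absolute constant $K_2$ is chosen so that $|1+v_-|^j\le E$ for $0\le j\le J+1$ and $|1+v_+|^{J+1}\ge2^{J+1}/E$. The first term of (24) is largest at $i=0$, where its modulus $Y$ satisfies

$$
Y\ge\frac{2^{J+1}|\xi\Lambda|}{4E}.
$$

The second term of (24) and all the positions in (23) have modulus at most $3|\Lambda|E$.

To compare these quantities, note that $|\psi/\psi(0)|=|1+s/k|/|H|\ge1/3$ and $g\ge6$. By (7),

$$
2^{J+1}|\xi|=g\,|\psi/\psi(0)|\,(m|\zeta|)^{\eta-1}\ge(m|\zeta|)^2.
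$$

We also have $E^2\le m|\zeta|$ for large $N$, by two cases.

- If $|\zeta|\le m^{-1/2}$, then $E\to1$, while $m|\zeta|>B\ge36$.
- If $|\zeta|>m^{-1/2}$, then $J+1\le\eta\log_2m$ gives $E^2\le m^{1/2}<m|\zeta|$ for small $\psi$.

Therefore

$$
\frac{3|\Lambda|E}{Y}\le\frac{12E^2}{(m|\zeta|)^2}\le\frac{12}B\le\frac\delta3 .
$$

It follows that $|y_0|\ge(1-\delta/3)Y>0$ and $|y_i|\le(1+\delta/3)Y$ for every $i$. The ratio of these bounds is at most $1+\delta$. This proves (10). ∎

## Appendix D

*Proof of Theorem 4.* First consider one cell (8) of length $n\ge N_0$ on the imaginary axis.

For $|s|\le s_1$, Theorem 3 and (2) give $|D|\ge1/2$. Every weight has modulus at most $2$, and $|\varphi|\le1$. Each row of $\varphi I+L$ thus has absolute sum at most $7$, so each cofactor has modulus at most $7^{n-1}$. Hence $|T_{CO}|\le7^n$.

For $|s|\ge s_1$, inequality (11) bounds the maximum row sum of $(I+ML)^{-1}$ by $1/c$, and $M$ is bounded. Altogether, $\|T_{CO}\|_\infty\le K^n$ for every pair in the cell.

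Now divide the $N$ followers into consecutive cells with lengths between $p$ and $2p$. The last vehicle of each cell has rear weight zero and acts as the leader of the next cell. The system is block triangular, so its characteristic polynomial is the product of those of the cells. It is therefore stable with margin at least $c/(2p)$.

If $O$ lies in a cell ahead of $C$, then $T_{CO}=0$. Otherwise, $T_{CO}$ is the product of one transfer function inside the cell of $C$ and at most $d_{CO}/p+1$ leader-to-follower transfer functions of later cells. Hence

$$
\|T_{CO}\|_\infty\le K^{2p}(1+\delta)^{d_{CO}/p+1},
$$

which is the claim after renaming the constants. ∎

## References

[1] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[2] F. Tangerman, J. Veerman, and B. Stosic, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

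[3] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, no. 8, 2015.

[4] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry," arXiv:1410.3943.

[5] H. Hao and P. Barooah, "Control of large 1D networks of double integrator agents: Role of heterogeneity and asymmetry on stability margin," arXiv:1011.0791.

[6] I. Herman, S. Knorn, and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," arXiv:1604.00868.

[7] D. Martinec, I. Herman, and M. Šebek, "On the necessity of symmetric positional coupling for string stability," arXiv:1603.06970.

[8] P. Barooah and J. P. Hespanha, "Error amplification and disturbance propagation in vehicle strings with decentralized linear control," in *Proc. IEEE Conf. Decision and Control*, 2005.

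[9] S. K. Yadlapalli, S. Darbha, and K. R. Rajagopal, "Information flow and its relation to the stability of the motion of vehicles in a rigid formation," *IEEE Trans. Autom. Control*, vol. 51, no. 8, 2006.

[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 111046, 2023.

[11] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decision and Control*, 2023.

[12] M. E. Khatir and E. J. Davison, "Decentralized control of a large platoon of vehicles using non-identical controllers," in *Proc. American Control Conf.*, 2004.

[13] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271.

[14] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

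[15] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, no. 2, 2003.

[16] S.-I. Niculescu and W. Michiels, "Stabilizing a chain of integrators using multiple delays," *IEEE Trans. Autom. Control*, vol. 49, no. 5, 2004.
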